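# On the Edge Contraction Heuristic for the MAX-CUT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the MAX-CUT problem, the vertices of a graph with non-negative edge weights are to be split into two sets with as much weight as possible between them. Kahruman, Kolotoglu, Butenko and Hicks showed that their edge contraction heuristic, applied to such a graph with $n\ge 2$ vertices, cuts at least a fraction $\frac13\left(1+\frac{2}{n-1}\right)$ of the total weight. This paper proves their theorem with a single telescoping product and no auxiliary lemma. A second, independent proof charges each contracted edge directly to the output cut. It also shows that the approximation ratio for non-negative weights exceeds $0.369$, so the bound $1/3$ is not tight.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n\ge 2$ vertices and edge weights $w_{ij}\ge 0$, where $w_{ij}=0$ for non-adjacent $i$ and $j$. For disjoint $X,Y\subseteq V$, put
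$$cut(X,Y)=\sum_{i\in X,\ j\in Y}w_{ij}.$$
The MAX-CUT problem asks for a partition $V=S_1\cup S_2$ that maximizes $cut(S_1,S_2)$. We write $W^*$ for this maximum and $W$ for the total edge weight, so that $W^*\le W$.

The problem arises in the study of spin glasses and in circuit layout [1]. Since it is NP-hard [7], there is lasting interest in fast greedy methods. One of them, the *edge contraction heuristic* of Kahruman, Kolotoglu, Butenko and Hicks [5], keeps merging the two vertices joined by the least weight until only two are left. The main theorem of [5] states that the value $W_c$ of the resulting cut satisfies
$$W_c\ge\frac13\left(1+\frac{2}{n-1}\right)W. \tag{1}$$

The purpose of this paper is to give a simpler proof of (1). The original proof follows the weight that has been lost, and verifies a two-parameter formula for it by induction. We keep its opening observation, that a lightest edge weighs at most the average, but follow the weight that survives. Each iteration then contributes one factor, and cancelling these factors produces (1).

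We also give a proof that uses neither averaging nor a recurrence. It is longer than the first, but it proves more. The authors of [5] left open whether $1/3$ is the true approximation ratio of their heuristic, and the second proof shows that it is not.

Section 2 reviews earlier work and the ideas borrowed from it. Section 3 describes the heuristic and contains the entire short proof. The second proof is given in Section 4, the two bounds are compared in Section 5, and Section 6 concludes.

## 2 Construction algorithms and their known guarantees

The approximation ratio of an algorithm is the infimum, over all inputs with $W>0$, of the value of its cut divided by $W^*$. An algorithm that always cuts weight at least $rW$ has ratio at least $r$.

In 1976, Sahni and Gonzalez [9] obtained the ratio $1/2$ by placing the vertices greedily, one at a time. Goemans and Williamson [3] reached $0.878$ in expectation by semidefinite programming. In 2007, Kahruman et al. [5] introduced edge contraction as a "worst-out" greedy method. Writing $W_j$ for the total weight of the first $j$ contracted edges, they used the recurrence
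$$W_{j+1}\le W_j+\frac{W-W_j}{\binom{n-j}{2}}$$
to prove by induction the lemma
$$W_j\le\frac{2jW}{(n-1)(n-j+1)},\qquad 1\le j\le n-2. \tag{2}$$
They then deduced (1) from $W_c=W-W_{n-2}$.

Bian et al. [2] studied the robustness of the heuristic to noise. Hassin and Leshenko [4] proposed a differencing variant, for which we rely on the account in [13]. Wu et al. [13] and Wang et al. [12] analyzed a signed variant with ratio at least $1/2$. For the original heuristic, both papers quote the bound $1/3$ from [5]. We know of no other published proof of (1) and of no earlier improvement of it.

Both proofs below use familiar tools. A telescoping product over successive contractions is the standard way to analyze random contraction for the minimum cut problem; see Karger and Stein [6]. The resemblance between that algorithm and the present one was noted in [12, 13]. The particular product in Section 3 is also known in population genetics, where $\frac{n+1}{3(n-1)}$ is the probability that two given lineages out of $n$ stay apart until the last merger of Kingman's coalescent; see Saunders et al. [10]. Section 4 uses the classical one-third/two-thirds splitting of a binary tree [8], in the way it is commonly used to bound the carving width [11] of a complete graph. No result from these papers is assumed.

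## 3 The edge contraction heuristic

As in [5], the input is made complete by adding edges of weight zero. A contraction deletes an edge, merges its endpoints, and adds up the weights of edges that become parallel. We identify each current vertex with the set of input vertices merged into it. The current vertices then partition $V$, and the edge between $X$ and $Y$ has weight $cut(X,Y)$. Algorithm 1 states the heuristic in these terms. All results hold however ties are broken.

---

**Algorithm 1:** The Edge Contraction Heuristic [5]

> **Input:** A complete graph on $V$ with $|V|=n\ge2$ and weights $w_{ij}\ge0$
>
> **Output:** A cut $S_1,S_2$ and its value $W_c$
>
> $P=\{\{i\}: i\in V\}$
>
> **while** $|P|>2$ **do**
>
> &emsp;Choose distinct $X,Y\in P$ minimizing $cut(X,Y)$
>
> &emsp;Replace $X$ and $Y$ in $P$ by $X\cup Y$
>
> **end**
>
> Return the two members $S_1,S_2$ of $P$ and $W_c=cut(S_1,S_2)$

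---

**Theorem 1** (Kahruman et al. [5]). *For every graph with $n\ge2$ vertices and non-negative edge weights,*
$$W_c\ge\frac13\left(1+\frac{2}{n-1}\right)W.$$
*In particular, $W_c>\frac13W^*$ whenever $W>0$.*

*Proof.* When $m\ge3$ vertices remain, the contraction removes only the weight of the lightest of the $\binom m2$ edges. The fraction of the current weight that survives is therefore at least $1-1/\binom m2=\frac{m-2}{m-1}\cdot\frac{m+1}{m}$. The weight is $W$ at the start and $W_c$ at the end, so
$$W_c\ \ge\ W\prod_{m=3}^{n}\frac{m-2}{m-1}\cdot\frac{m+1}{m}\ =\ W\cdot\frac{1}{n-1}\cdot\frac{n+1}{3}.$$
This is the first claim, and the second follows from $W\ge W^*$. □

The condition $W>0$ is implicit in [5], since $W=0$ gives $W_c=W^*=0$.

If the algorithm is stopped at $k$ vertices, $2\le k\le n$, the same product over $k<m\le n$ shows that the resulting $k$-cut has weight at least $\frac{k-1}{n-1}\cdot\frac{n+1}{k+1}W$. Subtracting this from $W$, with $k=n-j$, gives exactly (2). Thus the lemma of [5], although no longer needed, is recovered as well.

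## 4 A modified analysis of the edge contraction heuristic

This section does not use Theorem 1. For $2\le m\le n$, let $G_m$ be the current graph when $m$ vertices remain, and let $c_m$ be its smallest edge weight. The contractions remove the weights $c_n,\dots,c_3$ and leave $c_2=W_c$, so
$$W=c_2+c_3+\dots+c_n. \tag{3}$$
We bound each term separately by a multiple of $W_c$. This is possible because contracting a lightest edge never lowers the weighted degree $d(X)=cut(X,V\setminus X)$.

**Lemma 1.** *For non-negative weights, every vertex $X$ of every $G_m$ satisfies $d(X)\le W_c$.*

*Proof.* Whenever $X$ is merged with a vertex $Y$, a third vertex $Z$ is present, and $cut(Y,Z)\ge cut(X,Y)$ by the greedy choice. Hence
$$d(X\cup Y)\ge d(X)-cut(X,Y)+cut(Y,Z)\ge d(X).$$
Eventually $X$ grows into $S_1$ or $S_2$, and $d(S_1)=d(S_2)=W_c$. □

**Lemma 2.** *Let $f(m)=\lceil m/3\rceil\lfloor 2m/3\rfloor$. For non-negative weights and $2\le m\le n$, we have $c_m\le W_c/f(m)$.*

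*Proof.* Define the size of a vertex of $G_m,G_{m-1},\dots,G_2$ as the number of vertices of $G_m$ that it contains. Let $X$ be a vertex of size $s\ge m/3$ that appears as early as possible in this sequence. Such a vertex exists, since $S_1$ or $S_2$ has size at least $m/2$. Either $s=1$, or $X$ is the union of two vertices of size less than $m/3$. In both cases $s\le 2m/3$.

Thus $s$ lies between $\lceil m/3\rceil$ and $\lfloor 2m/3\rfloor$. These two integers add up to $m$, so $s(m-s)\ge f(m)$. Exactly $s(m-s)$ edges of $G_m$ leave $X$, and each weighs at least $c_m$. By Lemma 1,
$$W_c\ge d(X)\ge s(m-s)\,c_m\ge f(m)\,c_m. \qquad □$$

**Theorem 2.** *For every graph with $n\ge2$ vertices and non-negative edge weights,*
$$W_c\ge \frac{W}{B_n},\qquad\text{where}\quad B_n=\sum_{m=2}^n\frac1{f(m)}.$$
*This inequality implies (1). It also implies that the approximation ratio of the heuristic is at least*
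$$\left(\frac12+2\ln2+\frac{\pi^2}{12}\right)^{-1}>0.369.$$

*Proof.* Substituting Lemma 2 into (3) gives $W\le B_nW_c$.

For $m\ge3$ we have $f(m)\ge 2m^2/9\ge m(m+1)/6$, and also $f(2)=1=2\cdot3/6$. Therefore
$$B_n\le\sum_{m=2}^n\frac{6}{m(m+1)}=\frac{3(n-1)}{n+1},$$
which gives (1).

For the last claim, group the indices as $m=3k-1,\ 3k,\ 3k+1$ with $k\ge1$:
$$B_n<\sum_{k=1}^\infty\left(\frac1{k(2k-1)}+\frac1{2k^2}+\frac1{2k(k+1)}\right)=2\ln2+\frac{\pi^2}{12}+\frac12<2.709.$$
Since $W\ge W^*$ and $1/2.709>0.369$, the claim follows. □

## 5 Numerical comparison

Table 1 evaluates the two guarantees. They agree for $n\le3$. For every $n\ge4$ the second is strictly larger, because $2m^2/9>m(m+1)/6$ when $m\ge4$.

**Table 1** Lower bounds on $W_c/W$, rounded down to three decimals

| $n$ | 3 | 4 | 5 | 6 | 10 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Theorem 1 | 0.666 | 0.555 | 0.500 | 0.466 | 0.407 | 0.333 |
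| Theorem 2 | 0.666 | 0.571 | 0.521 | 0.489 | 0.436 | 0.369 |

## 6 Conclusion

The theorem of Kahruman et al., including its exact dependence on $n$, follows by multiplying the fractions of weight that survive the successive contractions. No formula has to be guessed and then verified. A separate argument, based on the monotonicity of weighted degrees, shows that the approximation ratio of the heuristic for non-negative weights exceeds $0.369$. We have not determined its exact value.

## References and Notes

1. F. Barahona, M. Grötschel, M. Jünger, and G. Reinelt. An application of combinatorial optimization to statistical physics and circuit layout design. *Operations Research*, 36:493–513, 1988.

2. Y. Bian, A. Gronskiy, and J. M. Buhmann. Greedy MAXCUT algorithms and their information content. arXiv:1609.00810, 2016.

3. M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

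4. R. Hassin and N. Leshenko. Greedy differencing edge-contraction heuristic for the max-cut problem. *Operations Research Letters*, 49:320–325, 2021.

5. S. Kahruman, E. Kolotoglu, S. Butenko, and I. V. Hicks. On greedy construction heuristics for the MAX-CUT problem. *International Journal of Computational Science and Engineering*, 3(3):211–218, 2007.

6. D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43(4):601–640, 1996.

7. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

8. P. M. Lewis II, R. E. Stearns, and J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. In *Sixth Annual Symposium on Switching Circuit Theory and Logical Design*, pages 191–202, 1965.

9. S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.

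10. I. W. Saunders, S. Tavaré, and G. A. Watterson. On the genealogy of nested subsamples from a haploid population. *Advances in Applied Probability*, 16:471–491, 1984.

11. P. D. Seymour and R. Thomas. Call routing and the ratcatcher. *Combinatorica*, 14:217–241, 1994.

12. J. Wang, C. Wu, and F. Zuo. More on greedy construction heuristics for the MAX-CUT problem. arXiv:2312.10895, 2023.

13. C. Wu, J. Wang, and F. Zuo. Stabilizer approximation III: Maximum cut. arXiv:2303.17215, 2023.
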